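# A Short Proof of Identifiability for Mixtures of Experts over Compliance Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

When a trial contains defiers, its two arms reveal only two sums of the four compliance probabilities. Grolleau, Beji, Porcher and Petit showed that a softmax model for these probabilities is nevertheless identifiable, by solving a system of first- and second-order Taylor identities. We prove their theorem in a few lines from a single factorization of the difference between the arms. Its gradient at the origin gives the complier coefficient. One division then gives the probability of being a defier, and the other probabilities follow by subtraction. We also obtain their two theorems on the outcome experts from one short argument, with a weaker hypothesis in the logistic case.

## 1 Introduction

Participants in a randomized trial do not always take the treatment allocated to them. They fall into four latent strata: compliers, always-takers, never-takers and defiers. The Complier Average Causal Effect (CACE) is the mean effect of treatment in the first stratum. Its classical analysis assumes that there are no defiers (Imbens and Angrist, 1994; Angrist et al., 1996).

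Grolleau et al. (2024) keep all four strata and fit a mixture of experts in two steps. A softmax gating network models the stratum, and expert networks model the outcome. Their main theorem states that the gating network is identifiable. This cannot be seen at any one covariate value, where three unknown probabilities satisfy only two equations. Two companion theorems treat the experts once the gate is known.

This paper shows that the gating theorem needs almost no calculation, because the difference between the arms is the defier probability times a factor that depends on the complier coefficient alone. We make three contributions.

1. We prove the gating theorem in full, using one identity and one gradient (Theorem 1).
2. We prove both expert theorems at once, by comparing the mixture at two proportional covariate values (Theorem 3).
3. As by-products, we determine exactly which gating parameters are identifiable, and we allow intercepts and binary covariates in the gate (Propositions 5 and 6).

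Section 2 reviews earlier work and Section 3 defines the models. Section 4 contains the main statements and their complete proofs. Section 5 treats the additional cases, and Section 6 discusses the scope of the results.

## 2 Related Work

The closest work is Appendix D of Grolleau et al. (2024), which contains the only proof of the gating theorem known to us. That proof clears denominators in the equations for the two arms and expands them at the origin. The first-order terms give the complier coefficient and the difference of the other two coefficients. The second-order terms give a system of quadratic forms, which is reduced in several stages to a vanishing product of linear forms. We keep their idea of reading the complier coefficient at first order, and remove the whole second-order stage. For the experts, they use an argument on kernels of linear forms in the linear case and another second-order expansion in the logistic case.

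A second line of work studies what can be learned in the presence of defiers. The difference between the arms is classically known to equal the proportion of compliers minus that of defiers (Angrist et al., 1996). Ding and Lu (2017) and Jiang et al. (2022) treat the ratio of defiers to compliers as a sensitivity parameter. Once that ratio is fixed at a value other than one, the stratum probabilities can be solved for. The end of our proof is this same elimination. Our observation is that in the softmax model a single gradient supplies the ratio, so that the elimination finishes the proof.

Finally, identifiability has been studied for general mixtures of experts (Jiang and Tanner, 1999) and for sums of sigmoids (Sussmann, 1992; Li et al., 2026). In the latter setting, the symmetry $\operatorname{expit}(-s)=1-\operatorname{expit}(s)$ is a well-known source of ambiguity. With a known gate, we use it to separate the experts. Our proofs do not rely on results from any of these papers.

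## 3 Setup

### 3.1 A model for the treatment taken

Let $x\in\mathbb R^p$ be the covariates and $z\in\{0,1\}$ the allocated treatment. The strata are labelled $c,a,n,d$, and their members take the treatments $z$, $1$, $0$ and $1-z$ respectively. For $\beta=(\beta_c,\beta_a,\beta_n)\in(\mathbb R^p)^3$, the gating network is

$$
\rho_d(x;\beta)=\frac{1}{1+\sum_{k\in\{c,a,n\}}e^{\beta_k^Tx}},\qquad
\rho_k(x;\beta)=e^{\beta_k^Tx}\rho_d(x;\beta)\quad(k=c,a,n).
\tag{1}
$$

These four probabilities sum to one. The probability of taking treatment is

$$
\pi(x,z;\beta)=z\,\rho_c(x;\beta)+\rho_a(x;\beta)+(1-z)\,\rho_d(x;\beta).
\tag{2}
$$

It is observed for $x$ in a non-empty open set $\mathcal X\subseteq\mathbb R^p$, which need not contain the origin.

### 3.2 Notations and a standard fact

We write $\operatorname{expit}(s)=1/(1+e^{-s})$. A model is *identifiable* if distinct parameters give distinct functions. The results below concern families of functions, so their proofs involve no causal assumption.

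The only result we quote is the **identity theorem**: two real-analytic functions on $\mathbb R$ that agree on a non-empty open interval agree everywhere (Krantz and Parks, 2002, Section 1.2). By restricting to lines through a point of $\mathcal X$, two real-analytic functions on $\mathbb R^p$ that agree on $\mathcal X$ also agree everywhere. This applies to $x\mapsto\pi(x,z;\beta)$, a quotient of sums of exponentials with a positive denominator.

## 4 Identifiability

### 4.1 Step 1: the gating network

**Theorem 1** (Grolleau et al., 2024, first theorem of Appendix D). *Let $\mathcal X\subseteq\mathbb R^p$ be non-empty and open, and let $\beta,\gamma\in(\mathbb R^p)^3$ with $\beta_c\neq0$. If $\pi(\cdot\,;\beta)=\pi(\cdot\,;\gamma)$ on $\mathcal X\times\{0,1\}$, then $\beta=\gamma$. In particular, model (2) is identifiable on $\Theta=(\mathbb R^p\setminus\{0\})\times\mathbb R^p\times\mathbb R^p$.*

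**Remark 2.** The proof below begins by extending the equality from $\mathcal X$ to $\mathbb R^p$. The original proof tacitly needs the same extension, since it expands at the origin without assuming $0\in\mathcal X$.

**Proof of Theorem 1.** By the identity theorem, $\pi(x,z;\beta)=\pi(x,z;\gamma)$ for all $x\in\mathbb R^p$ and both values of $z$. Since $\pi(x,1)-\pi(x,0)=\rho_c-\rho_d$, equation (1) gives

$$
\big(e^{\beta_c^Tx}-1\big)\,\rho_d(x;\beta)=\big(e^{\gamma_c^Tx}-1\big)\,\rho_d(x;\gamma).
\tag{3}
$$

At $x=0$ both brackets vanish and $\rho_d=1/4$, so the gradients of the two sides are $\beta_c/4$ and $\gamma_c/4$. Hence $\beta_c=\gamma_c$.

The brackets in (3) therefore cancel on the non-empty open set $U=\{x:\beta_c^Tx\neq0\}$. So $\beta$ and $\gamma$ give the same $\rho_d$ on $U$, and hence also the same

$$
\rho_a=\pi(x,0)-\rho_d\qquad\text{and}\qquad\rho_n=1-\pi(x,1)-\rho_d .
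$$

Thus $\beta_k^Tx=\log(\rho_k/\rho_d)=\gamma_k^Tx$ on $U$ for $k=a,n$. Linear forms that agree on a non-empty open set are equal, so $\beta=\gamma$. ∎

### 4.2 Step 2: the experts

In the second step, the mean outcome is a mixture of two experts with a known weight $P$:

$$
g_{u,v}(x)=P(x)\,h(u^Tx)+\{1-P(x)\}\,h(v^Tx),\qquad u,v\in\mathbb R^p .
\tag{4}
$$

**Theorem 3.** *Let $\mathcal X\subseteq\mathbb R^p$ be an open set containing the origin, and let $P:\mathcal X\to(0,1)$ be continuous. Model (4) is identifiable in each of the following cases:*

*(i) $h(s)=s$, and $P$ is not constant;*

*(ii) $h=\operatorname{expit}$, and $P$ is differentiable at the origin with $\nabla P(0)\neq0$.*

**Remark 4.** Case (i) is the second theorem in Appendix D of Grolleau et al. (2024). Case (ii) contains their third theorem, which assumes that $P$ is $\mathcal C^2$ and that *every* coordinate of $\nabla P(0)$ is non-zero. For example, the weight $P=\rho_c/(\rho_c+\rho_a)$ has gradient $(\beta_c-\beta_a)/4$ at the origin, so here it is enough that $\beta_c\neq\beta_a$.

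**Proof of Theorem 3.** Suppose that $g_{u,v}=g_{u',v'}$. Put $F(x)=h(u^Tx)-h(u'^Tx)$ and $G(x)=h(v^Tx)-h(v'^Tx)$, so that

$$
G(x)+P(x)\{F(x)-G(x)\}=0\qquad(x\in\mathcal X).
\tag{5}
$$

We choose $x_0$ and $t\neq0$ such that $x_0,tx_0\in\mathcal X$ and $P(x_0)\neq P(tx_0)$.

- In case (i), take any $x_0$ with $P(x_0)\neq P(0)$, and then $t>0$ small.
- In case (ii), take $t=-1$ and $x_0=\varepsilon\nabla P(0)$ with $\varepsilon>0$ small. Indeed, $P(x_0)-P(-x_0)=2\varepsilon\|\nabla P(0)\|^2+o(\varepsilon)$.

By continuity, every $x$ in some open ball $B$ around $x_0$ has the same properties. Moreover, $F(tx)=tF(x)$ and $G(tx)=tG(x)$, by linearity in case (i) and because $\operatorname{expit}(-s)=1-\operatorname{expit}(s)$ in case (ii).

Evaluate (5) at $tx$, divide by $t$, and subtract the result from (5). This gives

$$
\{P(x)-P(tx)\}\{F(x)-G(x)\}=0\qquad(x\in B).
$$

So $F=G$ on $B$, and (5) then gives $F=G=0$ on $B$. Since $h$ is injective and $B$ is open, $u=u'$ and $v=v'$. ∎

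## 5 Particular cases outside the original hypotheses

The two results of this section go beyond the original theorem and play no part in Section 4. Their proofs are in Appendix A.

### 5.1 Situations where compliers and defiers are equally likely

The condition $\beta_c\neq0$ excludes the case $\rho_c\equiv\rho_d$. Relabelling the strata shows that most of this case is identifiable too.

**Proposition 5.** *Let $\mathcal X$ be non-empty and open. A parameter $\beta\in(\mathbb R^p)^3$ is uniquely determined by the values of $\pi(\cdot\,;\beta)$ on $\mathcal X\times\{0,1\}$ if and only if $\beta_c\neq0$ or $\beta_a\neq\beta_n$.*

### 5.2 Situations where the gate has intercepts

A constant covariate prevents the covariate space from being open, so Theorem 1 does not cover intercepts. The factorization behind (3) still applies.

**Proposition 6.** *Replace each $\beta_k^Tx$ in (1) by $\ell_k(x)=b_k+\beta_k^Tx$, and let $\mathcal X$ be non-empty and open. If $\beta_c\neq0$, the values of $\pi$ on $\mathcal X\times\{0,1\}$ determine $\ell_c$, $\ell_a$ and $\ell_n$.*

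Binary covariates can now be added. Suppose that the covariates $(w,x)$ range over $\{0,1\}^q\times\mathcal X$, with scores $b_k+\eta_k^Tw+\beta_k^Tx$ and $\beta_c\neq0$. For each fixed $w$, Proposition 6 determines $\beta_k$ and $b_k+\eta_k^Tw$. Taking $w$ equal to zero and to each coordinate vector determines $b_k$ and $\eta_k$. The four-stratum gate in the simulations of Grolleau et al. (2024) has this form.

## 6 Discussion

The proof of Theorem 1 shows where identification comes from. The missing quantity at each $x$ is the ratio of defiers to compliers. The softmax model forces this ratio to be $e^{-\beta_c^Tx}$, and it forces all four strata to be equally likely at the origin. The slope of the difference between the arms at that point then fixes the ratio everywhere.

The conclusion therefore depends on the functional form, and it may involve extrapolation far from the observed covariates. We have addressed identifiability only, and make no claim about the precision or the asymptotic distribution of the CACE estimators. A natural next question is how stably the gate can be recovered near the exceptional parameters of Proposition 5.

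## Appendix A. Proofs for Section 5

### A.1 Proof of Proposition 5

If $\beta=(0,b,b)$, then $\pi\equiv1/2$ for every $b\in\mathbb R^p$, so $\beta$ is not determined. If $\beta_c\neq0$, Theorem 1 applies.

Suppose now that $\beta_a\neq\beta_n$. The involution

$$
\beta\mapsto\tilde\beta=(\beta_a-\beta_n,\ \beta_c-\beta_n,\ -\beta_n)
$$

exchanges $\rho_c$ with $\rho_a$ and $\rho_n$ with $\rho_d$. Hence

$$
\pi(x,1;\tilde\beta)=\pi(x,1;\beta),\qquad\pi(x,0;\tilde\beta)=1-\pi(x,0;\beta).
$$

If $\beta$ and $\gamma$ give the same $\pi$, then so do $\tilde\beta$ and $\tilde\gamma$. Since $\tilde\beta_c\neq0$, Theorem 1 yields $\tilde\beta=\tilde\gamma$, and so $\beta=\gamma$. ∎

### A.2 Proof of Proposition 6

Let a second triple of affine scores $\ell'_k$ give the same $\pi$ on $\mathcal X\times\{0,1\}$, and hence on $\mathbb R^p\times\{0,1\}$ by the identity theorem. Computing $\{\pi(x,1)-\pi(x,0)\}/\pi(x,0)$ for each triple gives

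$$
\frac{e^{\ell_c}-1}{e^{\ell_a}+1}=\frac{e^{\ell'_c}-1}{e^{\ell'_a}+1}.
$$

Thus $\ell_c$ and $\ell'_c$ have the same sign everywhere. Since $\ell_c$ is not constant, they vanish on the same hyperplane $H$, and $\ell'_c=\lambda\ell_c$ for some $\lambda>0$. Exchanging the triples if necessary, we may assume that $\lambda\geq1$.

If $\lambda>1$, then outside $H$

$$
\frac{e^{\ell'_a}+1}{e^{\ell_a}+1}=\frac{e^{\lambda\ell_c}-1}{e^{\ell_c}-1}>1 .
$$

The affine function $\ell'_a-\ell_a$ is then positive outside a hyperplane, so it is a constant $\kappa>0$. The left-hand side is therefore at most $e^\kappa$. But the middle term tends to infinity as $\ell_c\to+\infty$, which is a contradiction.

Hence $\ell'_c=\ell_c$. As in the proof of Theorem 1, the identity $\pi(x,1)-\pi(x,0)=(e^{\ell_c}-1)\rho_d$ now determines $\rho_d$ outside $H$. Subtraction determines $\rho_a$ and $\rho_n$ there. Finally, $\ell_k=\log(\rho_k/\rho_d)$ determines the affine functions $\ell_a$ and $\ell_n$. ∎
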